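\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[Critical times of mBm and drift estimation]{Critical times of multifractional Brownian motion, with consistent drift estimation for an unknown Hurst function of H\"older order above $\frac12\sup H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the continuously observed Ornstein--Uhlenbeck process driven by harmonizable multifractional Brownian motion. The Hurst function is unknown, takes values in $[h_1,h_2]\subset(0,1)$, and is uniformly H\"older of order $\kappa>h_2/2$. We prove that there is a single estimator which is strongly consistent for every real drift. The convergence is uniform over each such H\"older class and over bounded sets of drifts and initial values. Dozzi, Kozachenko, Mishura and Ralchenko obtained strong consistency for positive drift and $\min\{h_1,\kappa\}>1/2$, and left negative drift open. The proof uses the times at which the derivative of the noise with respect to the Hurst index vanishes. The estimator comes from a minimax argument, and we obtain neither a closed form nor a rate.
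\end{abstract}

\maketitle

\section{Introduction}
This paper has a probabilistic and a statistical aim. Write multifractional Brownian motion (mBm) as $Y_t=B(t,H_t)$, where $B(\cdot,h)$ is a fractional Brownian motion (fBm) of index $h$. We first study $Y$ near its \emph{critical times}, at which $\partial_hB(t,H_t)=0$. We then use these times to estimate $\theta$ from one trajectory of
\begin{equation}\label{model}
X_t=x_0+\theta\int_0^tX_s\,ds+Y_t,\qquad t\ge0,
\end{equation}
when neither $H$ nor the sign of $\theta$ is known.

Let $H$ take values in $[h_1,h_2]$ and be H\"older of order $\kappa$. Dozzi, Kozachenko, Mishura and Ralchenko \cite{DKMR} assumed $\min\{h_1,\kappa\}>1/2$. They proved that the least squares estimator
\begin{equation}\label{lse}
\hat\theta_T=\frac{X_T^2-X_0^2}{2\int_0^TX_t^2\,dt}
\end{equation}
is strongly consistent for $\theta>0$ and weakly consistent for $\theta=0$, and they left the case $\theta<0$ open. That case needs another estimator, since $\hat\theta_T\ge0$ when $x_0=0$. For $\theta>0$, general Gaussian noises are treated in \cite{EEO}. For $\theta<0$, consistent estimators are known for fBm \cite{HNZ}, also with an unknown constant index \cite{BI,HH}, for noises with stationary increments \cite{SV}, and for noises with covariance close to that of fBm \cite{CZ}. These results use the asymptotic stationarity of $X$. It is not available for mBm, where a small change $\delta$ of the index at time $t$ moves the noise by about $\delta t^{H_t}\log t$. The recent paper \cite{MRY} allows mBm in a mean-reverting model with singular drift, but for that noise it estimates only a ratio of two coefficients. One might try to estimate $H$ first, as in \cite{BS,C}. Those methods rely on a local approximation of mBm by fBm, which can fail when $\kappa\le h_2$.

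We assume only that $0<h_1\le h_2<1$ and $\kappa>h_2/2$. Theorem~\ref{main} gives one estimator, independent of $H$ and of these constants, that is strongly consistent for all $\theta\in\R$, uniformly over each H\"older class and bounded $(\theta,x_0)$. Every $\kappa\ge1/2$ is allowed, so this settles the existence of a consistent estimator under the assumptions of \cite{DKMR}. The estimator is not explicit, we prove no rate, and we do not treat $\kappa\le h_2/2$.

A minimax argument, in the spirit of Kraft and Le Cam \cite{K}, reduces the problem to showing that two models with random parameters cannot produce the same trajectory with different drifts. If both Hurst functions are rough only on sets of density zero, then they agree at most times, and a logarithmic average determines $\theta$. Otherwise one of the noises has arbitrarily large critical times at which its Hurst function is rough. We show that suitable times of this kind are critical for both models, and that a second-order expansion there forces the drifts to agree. The role of the zeros of $\partial_hB$ in the regularity of mBm was found by Ayache \cite{A} and developed by Balan\c ca \cite{B}. Our Corollary~\ref{exponent} is a variant of \cite[Proposition~3.2]{B}.

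Section~\ref{aux} collects general auxiliary results. Section~\ref{mbm} treats the growth, local quadratic variations and critical times of mBm. Section~\ref{est} proves identifiability and strong consistency.

\section{Auxiliary results}\label{aux}
We write $|A|$ for Lebesgue measure, $c,C$ for positive constants that may change, and $a\sim b$ if $a/b\to1$.

\subsection{A criterion for uniform estimability}
Let $\Phi$ be the convex set of functionals on $C(\R_+)$ that are bounded continuous functions of finitely many coordinates.

\begin{theorem}\label{criterion}
Let $K$ be a compact metric space and $P$ a probability on a Polish space $\mathcal B$. Let $\theta\colon K\to\R$ and $\mathsf X\colon K\times\mathcal B\to C(\R_+)$ be continuous. Suppose that for every probability $\pi$ on $K$, and any random elements $(a,B)$ and $(\wt a,\wt B)$ on a common space, each with law $\pi\otimes P$,
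\[
\mathsf X(a,B)=\mathsf X(\wt a,\wt B)\ \text{a.s.}\quad\Longrightarrow\quad\theta(a)=\theta(\wt a)\ \text{a.s.}
\]
Then
\[
\inf_{\varphi\in\Phi}\max_{a\in K}\int\bigl(\varphi(\mathsf X(a,\cdot))-\theta(a)\bigr)^2dP=0.
\]
\end{theorem}

\begin{proof}
Let $\mathcal R(\varphi,\pi)$ be the $\pi$-average of the integral. It is convex in $\varphi$, and it is affine and continuous in $\pi$ on the weakly compact convex set of probabilities on $K$. Under these conditions Fan's minimax theorem \cite{F} gives $\inf_\varphi\max_\pi\mathcal R=\max_\pi\inf_\varphi\mathcal R$.

Fix $\pi$, let $(a,B)$ have law $\pi\otimes P$, and put $X=\mathsf X(a,B)$. Let $(\wt a,\wt B)$ be a conditionally independent copy of $(a,B)$ given $X$. Then $\mathsf X(\wt a,\wt B)=X$ a.s. Since $\Phi$ is dense in $L^2$ of the law of $X$,
\[
\inf_\varphi\mathcal R(\varphi,\pi)=\E\Var(\theta(a)\mid X)=\tfrac12\E(\theta(a)-\theta(\wt a))^2=0.\qedhere
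\]
\end{proof}

\subsection{Returns of a continuous function}
Let $H\colon\R_+\to(0,1)$ be continuous, $p\ge1$ and $0<r<1$. Denote by $S(p,r)$ the closed set of $\tau$ for which there are $0\le\tau_-<\tau<\tau_+$ with
\[
r^{p+2}\le|\tau_\pm-\tau|\le r,\qquad|H_{\tau_\pm}-H_\tau|\le r^p.
\]

\begin{lemma}\label{returns}
For every bounded interval $I\subset\R_+$ with $|I|\ge1$ we have $|I\setminus S(p,r)|\le8r|I|$.
\end{lemma}

\begin{proof}
Divide $I\times[0,1]$ into at most $4|I|r^{-p-1}$ rectangles of width at most $r$ and height at most $r^p$. For each rectangle let $A$ be the set of $t$ such that $(t,H_t)$ lies in it. Outside a subset of measure at most $2r^{p+2}$, every point of $A$ has a part of $A$ of measure greater than $r^{p+2}$ on each side. Such points belong to $S(p,r)$.
\end{proof}

\subsection{Two standard facts}
\begin{enumerate}[(F1)]
\item If $\xi,\eta$ are jointly Gaussian, then $|\corr(f(\xi),g(\eta))|\le|\corr(\xi,\eta)|$ whenever the left side is defined (Gebelein \cite{G}).
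\item If $\zeta_k\ge0$ have bounded means and $\Var\sum_{k\le n}\zeta_k=O(n)$, then $n^{-1}\sum_{k\le n}(\zeta_k-\E\zeta_k)\to0$ a.s. This follows from Chebyshev's inequality along the squares and the monotonicity of the sums.
\end{enumerate}

\section{Asymptotic growth and critical times of mBm}\label{mbm}
\subsection{Definition and assumptions}
Let $\widehat W$ be the Fourier transform of real white noise, normalized so that $\int f\,d\widehat W$ is real with variance $\int|f|^2$ when $f(-\xi)=\overline{f(\xi)}$. Put
\[
B(t,h)=\int_\R\frac{e^{it\xi}-1}{|\xi|^{h+1/2}}\widehat W(d\xi),\qquad t\ge0,\ 0<h<1.
\]
We use the standard version for which all $\partial_h^kB$ are jointly continuous (cf.\ \cite{A,B}). The kernel of $\partial_h^kB$ has the extra factor $(-\log|\xi|)^k$. The harmonizable mBm \cite{BJR} is $Y_t=B(t,H_t)$, and we write $Y^{(k)}_t=\partial_h^kB(t,H_t)$.

Let $\mathcal H(h_1,h_2,\kappa,D)$ be the class of functions $H\colon\R_+\to[h_1,h_2]$ with $|H_t-H_s|\le D|t-s|^\kappa$ for all $s,t$. We call the class and its members \emph{admissible} if
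\[
0<h_1\le h_2<1,\qquad h_2/2<\kappa\le1.
\]
Throughout this section $H$ is a fixed admissible function.

A change of variables shows that, for $s\ge0$ and $\ell>0$,
\begin{equation}\label{scale}
\bigl\{\ell^{-h}(B(s+\ell x,h)-B(s,h))\bigr\}_{x,h}\overset{d}{=}\{B(x,h)\}_{x,h}.
\end{equation}
Put $v(h)=(\Var B(1,h))^{1/2}$, so that $Y_t$ has standard deviation $\sigma_t=v(H_t)t^{H_t}$. For $0<s\le t$ and $\alpha=H_s+H_t$, the isometry gives
\[
\E Y_sY_t=\tfrac12v(\alpha/2)^2\bigl(s^\alpha+t^\alpha-(t-s)^\alpha\bigr).
\]
Since $0\le t^\alpha-(t-s)^\alpha\le2st^{\alpha-1}$, we obtain
\begin{equation}\label{corr}
c\,s/t\le\corr(Y_s,Y_t)\le C(s/t)^\gamma,\qquad\gamma=\min\{h_1,1-h_2\}.
\end{equation}

\subsection{Growth of the field and of its increments}
For $s<t$ put $G_{s,t}(h)=(t-s)^{-h}(B(t,h)-B(s,h))$. The following bounds are of a standard type.

\begin{lemma}\label{growth}
There is an a.s.\ finite $\zeta$ such that, for $0\le k\le3$ and $h\in[h_1,h_2]$,
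\begin{align*}
|G^{(k)}_{0,t}(h)|&\le\zeta\sqrt{\log\log t},&&t\ge3,\\
|G^{(k)}_{s,t}(h)|&\le\zeta\sqrt{\log(2+t)+|\log(t-s)|},&&0\le s<t\le s+1.
\end{align*}
\end{lemma}

\begin{proof}
For $n\in\mathbb Z$ and $j\ge0$, let $M_{n,j}$ be the maximum of $|G^{(k)}_{s,t}(h)|$ over these $k,h$ and over $j\le2^ns\le j+1$, $1\le2^n(t-s)\le2$. By \eqref{scale} all $M_{n,j}$ have the same law, and $\P(M_{0,0}>x)\le Ce^{-cx^2}$ by Fernique's theorem. The Borel--Cantelli lemma gives $M_{-n,0}=O(\sqrt{\log(n+2)})$ and $M_{n,j}=O(\sqrt{n+\log(j+2)})$ for $n,j\ge0$. These are the two assertions.
\end{proof}

By Leibniz's rule, for the same $k,h$ and every $\eps>0$, a.s.
\begin{align}
\partial_h^kB(t,h)&=O\bigl(t^h(\log t)^k\sqrt{\log\log t}\bigr),&&t\to\infty,\label{large}\\
\partial_h^kB(t,h)-\partial_h^kB(s,h)&=O(|t-s|^{h-\eps}),&&s,t\text{ bounded}.\label{holder}
\end{align}
Differentiating $G_{0,t}(h)=t^{-h}B(t,h)$ twice, we also get
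\begin{equation}\label{second}
Y^{(2)}_t-2(\log t)Y^{(1)}_t+(\log t)^2Y_t=O\bigl(t^{H_t}\sqrt{\log\log t}\bigr),\qquad t\to\infty.
\end{equation}

\subsection{Local quadratic variations}
Let $\nu_n=\lfloor e^{\sqrt n}\rfloor$. For a function $f$ and $t\ge0$ define
\[
Q_n(f,t)=\Bigl(\frac1{\nu_n}\sum_{j=0}^{\nu_n-1}(f(t_{j+1})-f(t_j))^2\Bigr)^{1/2},\qquad t_j=2^{-n}(\lfloor2^nt\rfloor+j).
\]

\begin{theorem}\label{qv}
With probability 1, for every function $X$ such that $X-Y$ is locally Lipschitz,
\[
Q_n(X,t)^2\sim v(H_t)^24^{-nH_t}+\bigl(Y^{(1)}_t\bigr)^2Q_n(H,t)^2,\qquad n\to\infty,
\]
locally uniformly in $t$.
\end{theorem}

\begin{proof}
Let $t$ range over a bounded interval, and put $\ell=2^{-n}$, $\nu=\nu_n$, $h=H_{t_0}$. The window $[t_0,t_\nu]$ has length $\ell^{1-o(1)}$. In particular $v(h)\ell^h\sim v(H_t)\ell^{H_t}$. For consecutive grid points $s<s'$ of the window, the mean value theorem and \eqref{holder} give
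\begin{align*}
B(s',H_s)-B(s,H_s)&=B(s',h)-B(s,h)+O(\ell^{h+\kappa-\eps}),\\
B(s',H_{s'})-B(s',H_s)&=Y^{(1)}_t(H_{s'}-H_s)+O(\ell^{h+\kappa-\eps}+\ell^{2\kappa-\eps}).
\end{align*}
Since $2\kappa>h_2$ and $h_2<1$, the vector of increments of $X$ equals $v(h)\ell^h\mathbf g+Y^{(1)}_t\mathbf d$, up to a uniform error $o(\ell^h)$ in each coordinate. Here $\mathbf d$ is the nonrandom vector of increments of $H$, and $\mathbf g$ is standard fractional Gaussian noise of index $h$ and length $\nu$.

The correlation of $\mathbf g$ at lag $j$ is $O((1+j)^{2h-2})=O((1+j)^{h_2-1})$. Hence its covariance matrix has norm at most $C\nu^{h_2}$. By Gaussian concentration for Lipschitz functions, for fixed $\eps>0$ and large $n$ the inequalities
\[
\bigl|\|\mathbf g\|-\sqrt\nu\bigr|\le\eps\sqrt\nu,\qquad|\langle\mathbf g,\mathbf d\rangle|\le\eps\sqrt\nu\,\|\mathbf d\|
\]
fail with probability at most $C\exp\{-c\eps^2\nu^{1-h_2}\}$. There are $O(2^n)$ windows, so a.s.\ they hold in all windows for large $n$. Therefore $\|a\mathbf g+b\mathbf d\|^2\sim a^2\nu+b^2\|\mathbf d\|^2$, uniformly in $a>0$, $b\in\R$ and the window. The assertion follows.
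\end{proof}

For $t>0$ define the upper semicontinuous function
\[
\beta_f(t)=\inf_{m\ge1}\ \sup\bigl\{-n^{-1}\log_2Q_n(f,s):n\ge m,\ |s-t|<1/m\bigr\},
\]
which may equal $+\infty$. The open set of \emph{rough times} and the set of \emph{critical times} are
\[
R=\{t>0:\beta_H(t)<H_t\},\qquad Z=\{t>0:Y^{(1)}_t=0\}.
\]

\begin{corollary}\label{exponent}
With probability 1, for $X$ as in Theorem~\ref{qv} and all $t>0$,
\[
\beta_X(t)=\begin{cases}H_t,&t\in Z,\\ \min\{H_t,\beta_H(t)\},&t\notin Z.\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem~\ref{qv} gives $\beta_X\le H$. For $t\in Z$, the choice $s=t$ gives equality. For $t\notin Z$, the function $|Y^{(1)}|$ is bounded away from $0$ and $\infty$ near $t$.
\end{proof}

\begin{rem}
All times can be rough. Let $H_t=h+\eps\sum_{j\ge0}2^{-j\kappa}\operatorname{dist}(2^jt,\mathbb Z)$, with $1/2<\kappa<h<1$ and $\eps>0$ small. Its second differences of step $2^{-n}$ at odd multiples of $2^{-n}$ have size $\eps2^{-(n-1)\kappa}$, so $\beta_H\equiv\kappa$. This $H$ satisfies the assumptions of \cite{DKMR}, and $\beta_X(t)=H_t$ only for $t\in Z$.
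\end{rem}

\subsection{Existence of critical times}
We call $\tau\in A$ a \emph{steep point} of a set $A\subset(0,\infty)$ if there are $t_k\in A$ with $t_k\downarrow\tau$ and
\[
|\log(t_k-\tau)|^{3/4}\le\frac{|H_{t_k}-H_\tau|}{(t_k-\tau)^{H_\tau}}\le|\log(t_k-\tau)|^2.
\]
Along such a sequence the increments of $H$ slightly exceed the modulus of continuity of $B$.

\begin{lemma}\label{steep}
There is a jointly measurable random set $\mathcal O(B)\subset R$ such that:
\begin{enumerate}[(i)]
\item $|R\setminus\mathcal O(B)|=0$ a.s.;
\item $\mathcal O(B+\chi)=\mathcal O(B)$ for every smooth function $\chi(t,h)$;
\item a.s., every $\tau\in\mathcal O(B)\cap Z$ with $Y^{(2)}_\tau\ne0$ is a steep point of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p\ge1$ with $p/(p+2)\ge h_2$. By Lemma~\ref{returns} and the Borel--Cantelli lemma, almost every $\tau\in R$ lies in $S(p,2^{-k})$ for all large $k$. Consider only such $\tau$, and let $s_k$ be the smallest corresponding $\tau_+$. Put $h=H_\tau$, $\ell_k=s_k-\tau$ and $L_k=|\log\ell_k|$. Then $|H_{s_k}-h|\le\ell_k^h$.

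Choose $q>\beta_H(\tau)$ and $\eta>0$ with $(1+2\eta)q<h$. Let $2^{-n}\le\ell_k^{1+2\eta}<2^{1-n}$. For large $k$ we have $Q_n(H,s_k)\ge2^{-nq}$, and the window of $Q_n(H,s_k)$ lies within $\ell_k^{1+\eta}$ of $s_k$. So $|H-h|>\ell_k^hL_k^{7/4}$ somewhere in this window. Let $s_k'$ be the point nearest to $s_k$ (the left one in case of a tie) at which $|H-h|=\ell_k^hL_k^{7/4}$. Let $e_k$ be the sign of $H_{s_k'}-h$, and let $I_k$ be the segment between $s_k$ and $s_k'$. Then $|I_k|\le\ell_k^{1+\eta}$, and $|H-h|\le\ell_k^hL_k^{7/4}$ on $I_k$. The quantities $s_k,e_k$ are nonrandom and Borel in $\tau$.

Put $g_k=G_{\tau,s_k}(h)$, and let $\tau\in\mathcal O(B)$ if $\limsup e_kg_k>1$ and $\liminf e_kg_k<-1$. Adding $\chi$ changes $g_k$ by $O(\ell_k^{1-h})$, which proves (ii).

The $g_k$ are centered Gaussian with variance $v(h)^2$. Along a subsequence on which $\ell_k$ at least halves at each step, their correlations decay geometrically, by \eqref{scale} and \eqref{corr} for fBm. By (F1) and (F2), each of the events $e_kg_k>2$ and $e_kg_k<-2$ occurs infinitely often a.s. Fubini's theorem gives (i).

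Let $\tau$ be as in (iii). Then $\partial_hB(s_k,h)=\ell_k^h(-L_kg_k+G'_{\tau,s_k}(h))$. By Lemma~\ref{growth}, \eqref{holder} and the mean value theorem, uniformly in $t\in I_k$,
\[
\ell_k^{-h}Y^{(1)}_t=-L_kg_k+Y^{(2)}_\tau\,\ell_k^{-h}(H_t-h)+O(\sqrt{L_k}).
\]
For infinitely many $k$ we have $1\le|g_k|=O(\sqrt{L_k})$, and $g_k$ has the sign of $e_kY^{(2)}_\tau$. For large such $k$ the first term dominates at $s_k$, the second dominates at $s_k'$, and their signs are opposite. Hence $I_k$ contains a point $t_k\in Z$. At this point $\ell_k^{-h}|H_{t_k}-h|\sim L_k|g_k|/|Y^{(2)}_\tau|$, and $t_k-\tau\sim\ell_k$. Thus $\tau$ is steep.
\end{proof}

We can now prove the main result of this section. The occupation density estimate in its proof follows Berman \cite{Be}.

\begin{theorem}\label{critical}
Let $H$ be admissible and $\limsup_{T\to\infty}|R\cap[T,2T]|/T>0$. Then a.s.\ there are arbitrarily large $T$ and $\tau\in Z\cap R\cap[T,2T]$ such that, with $u=\log T$ and $r=e^{-\sqrt u}$,
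\[
\tau\text{ is a steep point of }Z,\qquad|Y_\tau|\ge T^{H_\tau}u^{-3/2},\qquad\tau\in S(3,r).
\]
\end{theorem}

\begin{proof}
Choose $\lambda>0$ and $T_m$ with $T_{m+1}\ge2T_m$ and $|R\cap[T_m,2T_m]|\ge2\lambda T_m$. The variables
\[
N_m=-\sqrt{T_m/2}\int_\R\mathbf 1_{\{1\le T_m|\xi|\le2\}}\widehat W(d\xi)
\]
are independent and standard normal. Let $\mathcal F_m$ be generated by the Wiener integrals orthogonal to $N_m$. Write $T=T_m$ and $N=N_m$, with $m$ large. We have
\[
\chi(t,h):=\E B(t,h)N=T^h\psi(t/T,h),\qquad\psi(x,h)=\sqrt2\int_1^2\frac{1-\cos x\xi}{\xi^{h+1/2}}\,d\xi,
\]
and $B-N\chi$ is $\mathcal F_m$-measurable. The function $\psi$ is smooth and positive on $[1,2]\times[h_1,h_2]$. Hence $\chi_1(t):=\partial_h\chi(t,H_t)=T^{H_t}(u\psi+\partial_h\psi)$ lies between $cuT^{H_t}$ and $CuT^{H_t}$ on $[T,2T]$. On this interval define
\[
F(t)=N-\frac{Y^{(1)}_t}{\chi_1(t)},\qquad U(t)=Y_t-\frac{\chi(t,H_t)}{\chi_1(t)}Y^{(1)}_t.
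\]
Both processes are $\mathcal F_m$-measurable. Moreover, $t\in Z$ if and only if $F(t)=N$, and in that case $U(t)=Y_t$.

\emph{Variance bounds.} By scaling, $\Var F(t)\le C$. With $x=t/T$, $h=H_t$ and $\psi=\psi(x,h)$,
\[
\Var U(t)=\frac{T^{2h}}{(u\psi+\partial_h\psi)^2}\int_\R\frac{|e^{ix\xi}-1|^2}{|\xi|^{2h+1}}(\psi\log|\xi|+\partial_h\psi)^2d\xi\ge cT^{2h}u^{-2}.
\]
Consequently $\P(|U(t)|<T^hu^{-3/2})\le Cu^{-1/2}$.

Next let $s\in[T,2T]$ and $\ell=|t-s|>0$. For each $\xi$, the kernel of $Y^{(1)}_s$ is a real multiple of $ie^{is\xi/2}$. The distance from $e^{it\xi}-1$ to the real line spanned by this number is $2|\sin(t\xi/2)\sin(\ell\xi/2)|$. Therefore
\begin{align*}
\chi_1(t)^2\Var(F(t)-F(s))&\ge\int_\R\frac{4\sin^2(t\xi/2)\sin^2(\ell\xi/2)\log^2|\xi|}{|\xi|^{2h+1}}\,d\xi\\
&\ge c\,\ell^{2h}(1+|\log\ell|)^2.
\end{align*}
For the last inequality, integrate over $\ell\xi\in[2,3]$ if $\ell\le1$ and over $\ell\xi\in[1/3,1/2]$ otherwise, and use $t/\ell\ge1$. Since $u\le(1+|\log\ell|)(1+|\log(\ell/T)|)$,
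\[
\Var(F(t)-F(s))^{1/2}\ge\frac{c\,(\ell/T)^{h_2}}{1+|\log(\ell/T)|}.
\]
Let $\mu$ be the image under $F$ of the uniform distribution on $[T,2T]$. As $h_2<1$,
\[
\E\int_\R|\hat\mu(z)|^2dz=\frac{\sqrt{2\pi}}{T^2}\int_T^{2T}\!\!\int_T^{2T}\frac{ds\,dt}{\Var(F(t)-F(s))^{1/2}}\le C.
\]
So $\mu$ has a density $f$ with $\E\|f\|_2^2\le C$.

\emph{Hitting the level $N$.} For $M>0$ put
\[
\Gamma=\bigl\{t\in[T,2T]\cap\mathcal O(B)\cap S(3,r):|F(t)|\le M,\ |U(t)|\ge T^{H_t}u^{-3/2}\bigr\}.
\]
This set is $\mathcal F_m$-measurable by Lemma~\ref{steep}(ii). By Lemmas~\ref{returns} and~\ref{steep}(i) and the variance bounds,
\[
\E\bigl|(R\cap[T,2T])\setminus\Gamma\bigr|\le CT(r+M^{-2}+u^{-1/2}).
\]
Given $\eps>0$, we can thus fix $M$ so that, for large $m$, both $|\Gamma|\ge\lambda T$ and $\|f\|_2^2\le M$ hold with probability at least $1-\eps$. On that event
\[
\lambda\le\mu(F(\Gamma))\le(M|F(\Gamma)|)^{1/2},\qquad F(\Gamma)\subset[-M,M].
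\]
Let $A_m$ be the event that some $\tau\in[T,2T]\cap Z\cap\mathcal O(B)\cap S(3,r)$ satisfies $|Y_\tau|\ge T^{H_\tau}u^{-3/2}$. It contains $\{N\in F(\Gamma)\}$. Hence, with probability at least $1-\eps$,
\[
\P(A_m\mid\mathcal F_m)\ge c_\eps:=\lambda^2M^{-1}(2\pi)^{-1/2}e^{-M^2/2}.
\]

Fix $m_0$ and let $E=\bigcap_{m\ge m_0}A_m^c$. The $\sigma$-field $\mathcal F_m$ contains the one generated by the integrals orthogonal to all of $N_m,N_{m+1},\dots$, and the latter increase to $\sigma(\widehat W)$. So $\P(E\mid\mathcal F_m)\to\mathbf 1_E$ in $L^2$, and
\[
0=\P(E\cap A_m)=\E\bigl[\mathbf 1_E\P(A_m\mid\mathcal F_m)\bigr]+o(1)\ge c_\eps(\P(E)-\eps)+o(1).
\]
Thus $\P(E)=0$, and a.s.\ infinitely many $A_m$ occur. At the corresponding times \eqref{second} gives $Y^{(2)}_\tau\sim-u^2Y_\tau\ne0$. Lemma~\ref{steep}(iii) shows that they are eventually steep.
\end{proof}

\section{Drift parameter estimation with an unknown Hurst function}\label{est}
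The unique continuous solution of \eqref{model} is
\begin{equation}\label{solution}
X_t=x_0+\theta J_t+Y_t,\qquad J_t=\int_0^tX_s\,ds=\int_0^te^{\theta(t-s)}(x_0+Y_s)\,ds.
\end{equation}
In particular, $X-Y$ is locally Lipschitz.

\subsection{Logarithmic averages}
If the noise is reconstructed from $X$ with the drift $\theta-b$, the result is $Y+bJ$. Put
\[
\Lambda_n(f)=\frac1n\sum_{k=1}^n2^{-k}\int_{2^k}^{2^{k+1}}f(t)\,dt,\qquad\Psi_n(b)=\Lambda_n\Bigl(\exp\Bigl\{-\frac{(Y+bJ)^2}{2\sigma^2}\Bigr\}\Bigr).
\]

\begin{lemma}\label{average}
Let $\theta,x_0\in\R$ and let $H$ be admissible. With probability 1, $\Psi_n(0)\to2^{-1/2}$, and $\limsup_n\Psi_n(b)<2^{-1/2}$ for all $b>0$.
\end{lemma}

\begin{proof}
By \eqref{corr}, (F1) and (F2), we have $\Psi_n(0)\to2^{-1/2}$ and $\Lambda_n(|Y|/\sigma)\to\sqrt{2/\pi}$ a.s.

Fix $b>0$, and put $V=Y+bJ$ and $j_t=\int_{t/2}^te^{\theta(t-s)}\sigma_s\,ds$. The lower bound in \eqref{corr} gives $\Var V_t\ge\sigma_t^2+cb\sigma_tj_t$. A Gaussian variable $\xi$ with any mean satisfies $\E e^{-\xi^2/2}\le(1+\Var\xi)^{-1/2}$. Hence
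\begin{equation}\label{mean}
\E\exp\{-V_t^2/(2\sigma_t^2)\}\le(2+cbj_t/\sigma_t)^{-1/2}.
\end{equation}
We claim that, for some $c_\theta>0$ independent of $b$,
\begin{equation}\label{gap}
\limsup_n\Psi_n(b)\le\tfrac12\bigl(2^{-1/2}+(2+c_\theta b)^{-1/2}\bigr)\quad\text{a.s.}
\end{equation}
If $\theta\ge0$, then $j_t/\sigma_t\ge ct^{h_1}$ for $t\ge2$. By \eqref{mean} the summands in $\Psi_n(b)$ have summable expectations, so $\Psi_n(b)\to0$.

Let $\theta<0$. For $t\in[T,2T]$ put $w_t=\int_T^te^{\theta(t-s)}\sigma_s\,ds\le j_t$. Since $w'=\theta w+\sigma$,
\[
\int_{T+1}^{2T}\frac{\sigma_t}{j_t}\,dt\le\log\frac{w_{2T}}{w_{T+1}}+|\theta|T\le C\log T+|\theta|T.
\]
For large $T$, therefore, $j_t/\sigma_t\ge1/(3|\theta|)$ on at least half of $[T,2T]$. By \eqref{mean}, the bound \eqref{gap} holds for $\E\Psi_n(b)$. Further, $V_t-\E V_t$ differs by $O(1/t)$ in $L^2$ from $Y_t+b\int_{t/2}^te^{\theta(t-s)}Y_s\,ds$. By \eqref{corr}, the standard deviation of the last variable is comparable to $\sigma_t+bj_t$, and
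\[
|\corr(V_s,V_t)|\le C\bigl((s/t)^\gamma+1/s\bigr),\qquad2\le s\le t.
\]
Now (F1) and (F2) give $\Psi_n(b)-\E\Psi_n(b)\to0$ a.s., which proves \eqref{gap}.

Finally, $|b\,\partial_be^{-(y+bz)^2/2}|\le1+|y|$ for all real $y,z$. Hence
\[
|\Psi_n(b)-\Psi_n(b')|\le|\log(b/b')|\,\bigl(1+\Lambda_n(|Y|/\sigma)\bigr),
\]
and \eqref{gap} extends from rational $b$ to all $b>0$ simultaneously.
\end{proof}

\subsection{Identifiability of the drift}
In the next theorem the parameters are random, and the dependence between the two models is arbitrary. Objects that belong to the second model carry a tilde.

\begin{theorem}\label{ident}
Let $(\theta,x_0,H,B)$ and $(\wt\theta,\wt x_0,\wt H,\wt B)$ be random elements on a common probability space. Assume that $H$ and $\wt H$ are a.s.\ admissible, and that $B$ and $\wt B$ have the law of the field of Section~\ref{mbm}. Assume also that $B$ is independent of $(\theta,x_0,H)$ and $\wt B$ is independent of $(\wt\theta,\wt x_0,\wt H)$. Then $\theta=\wt\theta$ a.s.\ on the event $\{X_t=\wt X_t\text{ for all }t\ge0\}$.
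\end{theorem}

\begin{proof}
The conclusions of Lemmas~\ref{growth} and~\ref{average}, of Theorem~\ref{qv} for the solution $X$, and of Theorem~\ref{critical} define sets of $(\theta,x_0,H,B)$ in the $\sigma$-field generated by the analytic sets. Such sets are universally measurable. By Fubini's theorem these results therefore hold a.s.\ for both models.

We exclude two more null events. For a compact interval $I\subset(0,\infty)$ with rational endpoints and a rational $q$, put
\[
\tau_1=\min\{t\in I:\beta_{\wt H}(t)\ge q\},\qquad\tau_2=\inf\{\text{steep points of }I\setminus\wt R\},
\]
where steepness refers to $\wt H$. These times are universally measurable functions of $\wt H$. Given $\wt H$, each $\wt Y^{(1)}_{\tau_i}$ is thus a nondegenerate Gaussian variable. So a.s., for all $I,q$ for which the respective set is nonempty:
\begin{enumerate}[(N1)]
\item there is no $\alpha\in(0,1)$ with $|\wt Y^{(1)}_{\tau_1}|\,Q_n(\wt H,\tau_1)\sim v(\alpha)2^{-n\alpha}$;
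\item $\wt Y^{(1)}_{\tau_2}\ne0$.
\end{enumerate}
Indeed, the relation in (N1) would determine first $\alpha$ and then $|\wt Y^{(1)}_{\tau_1}|$ from $\wt H$. The same statements hold with the two models exchanged.

Fix an outcome with all these properties and with $X=\wt X$. Suppose that $b=\theta-\wt\theta\ne0$. Then $x_0=\wt x_0$ and
\begin{equation}\label{link}
\wt Y=Y+bJ.
\end{equation}

\emph{Step 1: $H=\wt H$ on $Z\cap R$.}
Let $\tau\in Z\cap R$. Corollary~\ref{exponent} gives $H_\tau=\beta_X(\tau)\le\wt H_\tau$. Suppose that the inequality is strict. Choose rational $q$ and $I\ni\tau$ with $\beta_H<q<H<\wt H$ on $I$. On $I$ we have $\beta_X<\wt H$, so Corollary~\ref{exponent} for the second model gives $\beta_X=\beta_{\wt H}$ there. For the first model it gives $\{t\in I:\beta_X(t)\ge q\}=Z\cap I$. Hence $\tau_1$ is defined and lies in $Z$. We apply Theorem~\ref{qv} at $\tau_1$ to both models. Since $\wt H_{\tau_1}>H_{\tau_1}$, we obtain
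\[
|\wt Y^{(1)}_{\tau_1}|\,Q_n(\wt H,\tau_1)\sim v(H_{\tau_1})2^{-nH_{\tau_1}},
\]
contrary to (N1).

\emph{Step 2: if $\tau\in R$ is a steep point of $Z$, then $\wt Y^{(1)}_\tau=0$ and $\wt Y^{(2)}_\tau=Y^{(2)}_\tau$.}
Let $t_k$ be the sequence from the definition of steepness. As $R$ is open, Step~1 shows that $H=\wt H$ at $\tau$ and at $t_k$ for large $k$. Put
\[
h=H_\tau,\quad\ell_k=t_k-\tau,\quad L_k=|\log\ell_k|,\quad\delta_k=\ell_k^{-h}(H_{t_k}-h),\quad g_k=G_{\tau,t_k}(h).
\]
Then $L_k^{3/4}\le|\delta_k|\le L_k^2$, and $g_k,\wt g_k=O(\sqrt{L_k})$ by Lemma~\ref{growth}. That lemma, \eqref{holder} and the mean value theorem give, for both models,
\begin{align}
\ell_k^{-h}(Y_{t_k}-Y_\tau)&=g_k+Y^{(1)}_\tau\delta_k+O(\ell_k^{h/2}),\label{exp0}\\
\ell_k^{-h}(Y^{(1)}_{t_k}-Y^{(1)}_\tau)&=-L_kg_k+Y^{(2)}_\tau\delta_k+O(\sqrt{L_k}).\label{exp1}
\end{align}
We subtract the two versions of \eqref{exp0} and use \eqref{link} and $Y^{(1)}_\tau=0$:
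\[
\wt g_k-g_k+\wt Y^{(1)}_\tau\delta_k=O(\ell_k^{h/2}+\ell_k^{1-h}).
\]
Division by $\delta_k$ gives $\wt Y^{(1)}_\tau=0$, which is the first assertion. It then follows that $L_k(\wt g_k-g_k)\to0$.

Next we show that $t_k\in\wt Z$ for large $k$. Choose rational $q$ and $I$, with $\tau$ interior to $I$, such that $\beta_H<q<\min\{H,\wt H\}$ on $I$. On the closed set $A=I\setminus\wt R$ we have $\beta_X=\wt H>q$. Hence $A\subset Z\cap R$, and $H=\wt H$ on $A$. Every steep point of $A$ is therefore a steep point of $Z$ that lies in $R$. By the first assertion $\wt Y^{(1)}$ vanishes at all such points, and by continuity at their infimum. So (N2) implies that $A$ has no steep points. As $A$ is closed, it contains only finitely many $t_k$. For large $k$ we thus have $t_k\in\wt R$ and $\beta_X(t_k)=H_{t_k}=\wt H_{t_k}$. Corollary~\ref{exponent} gives $t_k\in\wt Z$.

The left side of \eqref{exp1} is now zero for both models. Subtraction gives $(\wt Y^{(2)}_\tau-Y^{(2)}_\tau)\delta_k=O(\sqrt{L_k})$, which proves the second assertion.

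\emph{Step 3: $|R\cap[T,2T]|=o(T)$.}
Suppose not, and let $T\to\infty$ along the pairs $(T,\tau)$ of Theorem~\ref{critical}, with $u$ and $r$ as there. Put $h=H_\tau=\wt H_\tau$ and $y=Y_\tau$, so that $|y|\ge T^hu^{-3/2}$. By Step~2 and \eqref{second} for both models,
\[
\wt Y^{(2)}_\tau=Y^{(2)}_\tau\sim-u^2y,\qquad bJ_\tau=\wt Y_\tau-y=O\bigl(T^hu^{-2}\sqrt{\log u}\bigr)=o(|y|).
\]
Since $b\ne0$ and $|y|\to\infty$, \eqref{solution} gives $X_\tau\sim y$.

Let $|s-\tau|\le r$. Then $|H_s-h|+|\wt H_s-h|=O(u^{-5})$. By \eqref{large} with $k=3$, both $\partial_h^2B(\tau,\cdot)$ and $\partial_h^2\wt B(\tau,\cdot)$ equal $-(1+o(1))u^2y$ on this range of indices. Lemma~\ref{growth} gives $Y_s=B(\tau,H_s)+O(u)$, and likewise for $\wt Y_s$. Also $u/|y|=o(r^5)$. As $\tau$ is critical for both models, Taylor's formula yields, uniformly in $s$,
\begin{align*}
(Y_s-Y_\tau)/y&=-(\tfrac12+o(1))u^2(H_s-h)^2+o(r^5),\\
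(\wt Y_s-\wt Y_\tau)/y&=-(\tfrac12+o(1))u^2(\wt H_s-h)^2+o(r^5).
\end{align*}
The first line shows that $Y_s-Y_\tau=o(|y|)$. By \eqref{model} and Gronwall's inequality, $X_s\sim y$ uniformly in $s$. Hence $J_s-J_\tau=(1+o(1))(s-\tau)y$. We subtract the first line from the second, use \eqref{link}, and drop the nonpositive term containing $\wt H$:
\[
(1+o(1))\,b(s-\tau)\le u^2(H_s-h)^2+o(r^5).
\]
Since $\tau\in S(3,r)$, we can choose $s\in\{\tau_-,\tau_+\}$ with $b(s-\tau)\ge|b|r^5$ and $(H_s-h)^2\le r^6$. This is a contradiction, because $u^2r\to0$.

\emph{Step 4.}
By symmetry we also have $|\wt R\cap[T,2T]|=o(T)$, and we may assume that $b>0$. Outside $R\cup\wt R$, Corollary~\ref{exponent} gives $H=\beta_X=\wt H$, so $\sigma=\wt\sigma$ there. By \eqref{link}, $\wt\Psi_n(0)-\Psi_n(b)\to0$. But Lemma~\ref{average} gives $\wt\Psi_n(0)\to2^{-1/2}$ and $\limsup_n\Psi_n(b)<2^{-1/2}$. This contradiction shows that $b=0$.
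\end{proof}

\subsection{Strong consistency}
\begin{theorem}\label{main}
There is a family of estimators $\theta^*_T$, $T>0$, each a bounded continuous function of finitely many values of $X$ on $[0,T]$, with the following properties in the model \eqref{model}.
\begin{enumerate}[1)]
\item For all $\theta,x_0\in\R$ and every admissible $H$, we have $\theta^*_T\to\theta$ a.s.\ as $T\to\infty$.
\item For all $M,D>0$, $0<h_1\le h_2<1$ and $h_2/2<\kappa\le1$,
\[
\lim_{T\to\infty}\ \sup_{|\theta|,|x_0|\le M}\ \sup_{H\in\mathcal H(h_1,h_2,\kappa,D)}\E\sup_{t\ge T}(\theta^*_t-\theta)^2=0.
\]
\end{enumerate}
The family does not depend on $H$, $x_0$, $M$, $h_1$, $h_2$, $\kappa$ or $D$.
\end{theorem}

\begin{proof}
Let $\mathcal H_1,\mathcal H_2,\dots$ be the admissible classes with rational parameters. Every admissible class is contained in one of them, since $\kappa$ may be decreased if $D$ is replaced by $\max\{D,1\}$. By the Arzel\`a--Ascoli theorem, the set
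\[
K_n=[-n,n]^2\times(\mathcal H_1\cup\dots\cup\mathcal H_n)
\]
of triples $(\theta,x_0,H)$ is compact for locally uniform convergence. We regard $B$ as an element of the Polish space of functions on $\R_+\times(0,1)$ whose $h$-derivatives of all orders are jointly continuous. By \eqref{solution}, $X$ is a continuous function of $(\theta,x_0,H,B)$. Theorem~\ref{ident} verifies the remaining hypothesis of Theorem~\ref{criterion}. Hence there is $\varphi_n\in\Phi$ with
\[
\sup_{K_n}\E(\varphi_n(X)-\theta)^2\le2^{-n}.
\]
Choose strictly increasing $T_n\to\infty$ such that $\varphi_n$ uses only times in $[0,T_n]$. Put $\theta^*_T=\varphi_n(X)$ for $T_n\le T<T_{n+1}$, and $\theta^*_T=0$ for $T<T_1$. Since the sets $K_n$ increase,
\[
\sup_{K_n}\E\sup_{t\ge T_n}(\theta^*_t-\theta)^2\le\sum_{m\ge n}2^{-m}=2^{1-n}.
\]
This proves 2). The supremum under the expectation decreases in $n$, so 1) follows as well.
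\end{proof}

\begin{rem}
The least squares estimator can be kept for positive drift. Use \eqref{lse} when $|X_T|>e^{\sqrt T}$, and $\theta^*_T$ otherwise. If $\theta\le0$, then $X_T=O(T)$ by \eqref{large} and \eqref{solution}. If $\theta>0$, then $e^{-\theta T}X_T$ tends to $x_0+\theta\int_0^\infty e^{-\theta s}Y_s\,ds$. This Gaussian variable is nondegenerate by \eqref{corr}, so $\hat\theta_T\to\theta$ a.s., as in \cite{EEO}. For admissible $H$, the combined estimator is therefore strongly consistent for every $\theta\in\R$, and for $\theta>0$ it eventually equals \eqref{lse}.
\end{rem}

\end{document}
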